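# Low-Rank Full-Spectrum Convolutions: The Price of Scalability

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-spectrum graph neural networks (FSpecGNNs) filter a node-pair signal by a bivariate function of the Laplacian eigenvalues. Their scalable form applies a filter of small rank $S$ and small degree $K$ to an attention matrix supported on the edges. We measure what these restrictions cost in the class-separation problem that motivates the model. We treat one linear layer and two balanced classes, and we let both filter and attention depend on the labels.

We construct labeled 7-regular graphs on $n$ nodes where an unrestricted filter realizes the optimal convolution, while every filter of rank $S$, of any degree, has $\Omega(\sqrt{n/\log n}/S)$ times the optimal loss. On these graphs, exact optimality requires rank $\Omega(n/\log n)$, and the least rank giving a constant-factor approximation is $n^{1/2+o(1)}$.

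The square root is the worst case, up to logarithms, for the combinatorial Laplacian on bounded-degree graphs where an unrestricted filter is optimal and the eigenvalues carrying the labels are simple. There, rank two always comes within a factor $O(\sqrt{n\log n})$. Finally, on every connected graph with $o(n^2)$ edges and for almost every balanced labeling, a constant-factor approximation requires $S(K+1)=\Omega(n/\log n)$.

## 1 Introduction

A spectral graph neural network propagates features by a function $g(L)$ of the graph Laplacian. Wang et al. (2026) introduced a second-order version, FSpecGNN, whose filter is a function of two eigenvalues. Their main application is heterophilic learning. They derive the convolution $C^*$ that best separates the classes, and they prove that for some labelings no classical filter equals it. A full-spectrum filter can produce any matrix, including $C^*$, if the spectrum is simple and the input contains every pair of frequencies. To run on large graphs, however, they restrict the filter to low rank and low degree. Their experiments use rank one, and they leave higher ranks to future work. The question is thus: *how close to $C^*$ can the scalable model get, and how much do higher rank and degree help?*

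**Our contributions.** We study the convolutions obtained by restricting
$$\sum_{\lambda,\mu}g(\lambda,\mu)\,E_\lambda\,\varepsilon\,E_\mu\qquad\text{to}\qquad\sum_{r=1}^{S}h_r(L)\,\varepsilon\,f_r(L),\tag{1}$$
where $E_\lambda$ is an eigenprojector and $\varepsilon$ is any real matrix supported on the edges and the diagonal. All results concern one such linear layer, under the loss of Wang et al. for two balanced classes of equal variance.

**Low rank** can cost a factor of nearly $\sqrt n$. Theorem 3.2 gives explicit 7-regular graphs where full rank attains $C^*$, but rank $S$ loses a factor $\Omega(\sqrt{n/\log n}/S)$. The bound holds for filters of any degree, even if each term has its own attention matrix. The same theorem separates exact from approximate optimality: on these graphs the first needs rank $n^{1-o(1)}$ and the second only $n^{1/2+o(1)}$. Theorem 3.3 shows that the exponent $1/2$ cannot be increased on bounded-degree graphs, provided that $L=D-A$, full rank attains $C^*$, and the eigenvalues carrying the labels are simple.

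**Low degree** is an obstacle on every sparse graph. Theorem 4.1 bounds the loss from below on any connected graph, for almost every balanced labeling. If the graph has $o(n^2)$ edges, a constant-factor approximation needs $S(K+1)=\Omega(n/\log n)$. On regular graphs of fixed degree, filters whose degree is a small multiple of $\log n$ improve on one-hop attention by at most a constant factor.

## 2 Preliminaries

**Notations.** Throughout, $G=(V,E)$ is a connected simple unweighted graph with $n$ nodes and $m$ edges, and $n$ is even. Its average degree is $\bar d=2m/n$. The Laplacian $L$ is $D-A$ or $I-D^{-1/2}AD^{-1/2}$, with eigenprojectors $E_\lambda$. For a simple eigenvalue $\lambda$, we write $u_\lambda$ for a unit eigenvector. A matrix is *local* if its $(v,w)$ entry vanishes unless $v=w$ or $vw\in E$. Local matrices form a space of dimension $N=n+2m$.

**Full-spectrum convolutions.** Write $g[\varepsilon]$ for the left expression in (1). If $g(\lambda,\mu)=\sum_{r\le S}h_r(\lambda)f_r(\mu)$, then $g[\varepsilon]$ is the right expression, and we say that $g$ has rank at most $S$.

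**Definition 2.1.** Let $\mathcal C_S$ be the set of matrices $\sum_{r\le S}h_r(L)\,\varepsilon\,f_r(L)$ with $\varepsilon$ local and $h_r,f_r$ arbitrary real functions. The subset $\mathcal C_{S,K}$ requires $h_r,f_r$ to be polynomials of degree at most $K$. The superset $\mathcal C_S^+$ allows a separate local matrix $\varepsilon_r$ in each term.

The scalable layer of Wang et al. takes $\varepsilon=I+\alpha\,\mathrm{GAT}$, where GAT is a graph attention matrix (Veličković et al., 2018). This matrix is local, so the layer lies in $\mathcal C_{S,K}$. The class $\mathcal C_n$ contains $g[\varepsilon]$ for every $g$ and every local $\varepsilon$.

**Model assumption.** A labeling $y\in\{\pm1\}^V$ is *balanced* if $\mathbf 1^\top y=0$. Node features are independent, with a unit-norm mean for each class and total variance $\tau>0$, a fixed constant. Wang et al. score a convolution $C$ by the squared distance from each propagated feature to its class mean, averaged within classes and summed over classes. Their random class means become orthogonal as the feature dimension grows. In that limit the loss is
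$$\mathcal L(C)=\frac1n\Big(\|(C-I)\mathbf 1\|^2+\|(C-I)y\|^2+2\tau\|C\|_F^2\Big).\tag{2}$$
Its minimizer is the block-diagonal matrix of their Theorem 4.1:
$$C^*=\frac{\mathbf 1\mathbf 1^\top+yy^\top}{n+2\tau},\qquad \mathcal L(C^*)=\frac{4\tau}{n+2\tau}.$$
The *loss ratio* of $C$ is $R(C)=\mathcal L(C)/\mathcal L(C^*)$. Our lower bounds on the loss use the following observation, proved in Appendix D.

**Lemma 2.2.** *If $(y^\top Cy)^2\le\gamma n\|C\|_F^2$, then $\mathcal L(C)\ge 2\tau/(2\tau+\gamma)$.*

## 3 Limits of Low-Rank Filters

To isolate the effect of rank, we consider instances that an unrestricted filter solves exactly.

**Definition 3.1.** Let $L=D-A$ and let $y$ be balanced. The pair $(G,y)$ is *resolvable* if $C^*\in\mathcal C_n$ and every eigenvalue $\lambda$ with $E_\lambda y\ne0$ is simple.

Suppose $L$ has simple spectrum and some local $\varepsilon$ has $u_\lambda^\top\varepsilon u_\mu\neq0$ for all $\lambda,\mu$. These are the conditions of the universality theorem of Wang et al. (their Theorem 3.4), taken for $D-A$. Under them, every balanced labeling is resolvable.

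### 3.1 A Square-Root Lower Bound

**Theorem 3.2.** *For infinitely many $n$ there are a connected 7-regular graph $G$, a balanced labeling $y$ and an integer $q=\Theta(\sqrt{n/\log n})$ with the following properties.*

1. *The pair $(G,y)$ is resolvable. Indeed, for almost every local $\varepsilon$, some filter $g$ has $g[\varepsilon]=C^*$.*
2. *If $n/q\ge2\tau$, then for every $S\geq1$ and every $C\in\mathcal C_S^+$,*
$$R(C)\ \ge\ \frac{q}{2S+4}.$$
3. *If $C^*\in\mathcal C_S$, then $S\ge q^2/4=\Omega(n/\log n)$.*
4. *For each fixed $\delta>0$ and all large $n$, some $C\in\mathcal C_S$ with $S\le n^{1/2+\delta}$ has $R(C)=1+o(1)$.*

The construction is in Appendix C and the proof is in Appendix D. Since $G$ is regular, the result applies to both Laplacians. Part 3 is tight up to the logarithm, because rank $n$ is unrestricted. Parts 2 and 4 place the threshold for approximation at rank $n^{1/2+o(1)}$.

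The graph has $q$ regions, and each eigenvector that carries the labels is supported in one region. Any two regions are joined at a single place, which we call a port. The matrix $C^*$ averages over all regions, so each region must make use of all its ports. One filter can align one port with the labels of its region. The ports are translates of one another, while the translates of the labeling are orthogonal. By Bessel's inequality, $S$ filters can therefore serve only $S$ ports' worth of signal.

Most of the work is to make the relevant eigenvalues simple in an unweighted graph of bounded degree. We obtain this from Eisenstein's criterion.

### 3.2 Rank Two Attains the Square Root

The loss ratio at small rank cannot be much larger than in Theorem 3.2.

**Theorem 3.3.** *For every resolvable pair $(G,y)$,*
$$\inf_{C\in\mathcal C_2}R(C)\ \le\ \Big(\frac12+\frac\tau n\Big)\Big(\big\lceil\sqrt{N\ln n}\,\big\rceil+1\Big).$$
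*The bound holds even if $\varepsilon$ must be diagonal and nonnegative.*

Appendix D contains the proof. If full rank attains $C^*$, then the supports of any two relevant eigenvectors intersect or are joined by an edge. In a sparse graph, such supports can all be met by about $\sqrt n$ nodes. A single rank-one filter can use all of these nodes at once.

**Corollary 3.4.** *Fix $S\ge2$ and $\Delta\ge7$. Over resolvable pairs with $n$ nodes and maximum degree at most $\Delta$, the largest value of $\inf_{C\in\mathcal C_S}R(C)$ is $O(\sqrt{n\log n})$. For infinitely many $n$ it is $\Omega(\sqrt{n/\log n})$.*

## 4 Limits of Low-Degree Filters

### 4.1 A Lower Bound on Every Graph

Section 3 concerns worst-case graphs. Once the degree is also limited, no choice of sparse graph avoids the loss. Let $B_K\le n$ be the largest number of nodes in a ball of radius $2K+1$.

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for every $G$ and either Laplacian. For all but a $1/n$ fraction of the balanced labelings, all $S\ge1$, all $K\ge0$ and all $C\in\mathcal C_{S,K}$,*
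$$\mathcal L(C)\ge\frac{2\tau}{2\tau+\gamma},\qquad\text{where}\quad\sqrt\gamma=\sqrt{2\bar d+3}+c\sqrt{\frac{B_K\,S(K+1)\ln n}{n}}.$$

The matrix $C$ may be chosen after the labeling. In particular, the attention has enough parameters to store every label. The proof, in Appendix E, uses the fact that those parameters enter $C$ linearly.

**Corollary 4.2.** *For all but a $1/n$ fraction of the balanced labelings, the following statements hold as $n\to\infty$.*

1. *Suppose $m=o(n^2)$. If some $C\in\mathcal C_{S,K}$ has $R(C)=O(1)$, then $S(K+1)=\Omega(n/\log n)$.*
2. *Suppose $G$ is $\Delta$-regular for a fixed $\Delta\ge2$, and $K\le\frac13\log_\Delta n$. Then, whatever the rank, every $C\in\mathcal C_{S,K}$ has*
$$\mathcal L(C)\ge(1-o(1))\,\frac{2\tau}{2\tau+2\Delta+3}.$$

*In the setting of part 2, one-hop averaging within classes, with no filter, has loss at most $4\tau/(2\tau+\Delta+1)$ on average over balanced labelings.*

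The two bounds for regular graphs differ by a factor of at most $6+o(1)$. Thus filters of small logarithmic degree gain only a constant factor over one-hop attention, while the optimal loss is $\Theta(1/n)$.

The threshold in part 1 is sharp up to the logarithm. On a path with end node $v$, the vectors $L^je_v$ with $j<n$ span $\mathbb R^n$. Choose $h_1(L)e_v=\mathbf 1$, $h_2(L)e_v=y$, $f_r=h_r/(n+2\tau)$ and $\varepsilon=e_ve_v^\top$. This shows that $C^*\in\mathcal C_{2,n-1}$ for every balanced $y$.

### 4.2 What Closes the Gap

The implementation of Wang et al. uses on the order of $S(K+1)m$ operations per channel. At the threshold of Corollary 4.2, this is within a logarithm of a dense matrix product, or worse.

The obstacle comes from the form of the layer, since $C^*$ itself is cheap to apply. For $L=D-A$ we have $E_0=\mathbf 1\mathbf 1^\top/n$, and
$$C^*=\frac{n}{n+2\tau}\Big(E_0+\operatorname{diag}(y)\,E_0\,\operatorname{diag}(y)\Big).$$
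The second term places one filter between two attention matrices, which reverses the order in (1). Given the same access to the labels, this form is optimal on every connected graph and takes $O(n)$ operations per channel.

## 5 Related Works

The closest work is Wang et al. (2026). Their Theorem 4.2 excludes classical filters for certain labelings and gives no rate. Their Proposition 3.9 relates the rank to the coefficient matrix of a given polynomial. Neither statement bounds the loss of a full-spectrum layer, and we know of no earlier bound of this kind. Their universality theorem extends that of Wang and Zhang (2022) for node signals.

Segarra et al. (2017) and Coutino et al. (2019) design node-variant and edge-variant filters that implement prescribed linear operators. Fountoulakis et al. (2023) and Ma et al. (2024) study the limits of graph attention in contextual block models. Our bounds allow arbitrary label-dependent attention combined with bivariate filtering. Najafgholizadeh and Afsharchi (2026) obtain error floors for spectral GNNs on lattices where distinct modes share an eigenvalue. In our construction, all relevant eigenvalues are simple.

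The proofs borrow several ideas. The regions resemble cube-connected cycles (Preparata and Vuillemin, 1981), the labeling uses a bent function (Rothaus, 1976), and the splitting by sign is that of graph lifts (Bilu and Linial, 2006). The hitting argument for Theorem 3.3 is familiar from brambles (Grohe and Marx, 2009), and its hitting set plays the role of the activating list in the appendix of Wang et al. Part 4 of Theorem 3.2 uses induced matchings to avoid interference, following Birk et al. (1993) and Alon et al. (2012).

## 6 Conclusion

For one linear layer and two balanced classes, the restrictions that make full-spectrum convolution scalable can prevent it from approaching the optimal convolution. On resolvable instances of bounded degree, the worst-case price of constant rank $S\ge2$ is $\sqrt n$ up to logarithms. On every connected sparse graph, almost all balanced labelings require the product of rank and degree to be nearly linear in $n$.

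## A Arrangement of the Appendix

- Appendix B discusses the scope of the results.
- Appendix C builds the graphs of Theorem 3.2 and analyzes their spectrum.
- Appendix D proves Lemma 2.2 and the results of Section 3.
- Appendix E proves the results of Section 4.

## B Discussions and Potential Limitations

**Scope of the loss.** The loss (2) evaluates a fixed matrix. Our convolutions may depend on the graph and the labels, but not on the realized feature noise. We make no claim about several layers or nonlinear networks. If the class means have inner product $\rho\ne0$, the first two terms of (2) acquire factors $1+\rho$ and $1-\rho$. The lower bounds on $\mathcal L$ then hold with an extra factor $1-|\rho|$.

**Level of heterophily.** The padding edges in Appendix C only make the graph regular. Without them, every proof for $L=D-A$ is unchanged. In the resulting graph, only half of the cube edges and some port edges join equal labels. These make up at most a fraction $(\ell/2+1)/(5\ell+1)$ of all edges. The four conclusions of Theorem 3.2 therefore also hold at maximum degree 7 and edge heterophily at least $9/10-o(1)$.

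**Dominant frequencies.** Some labelings are easy. Let $L=D-A$, and let $\lambda\neq0$ be a simple eigenvalue whose eigenvector $u$ has no zero entry and satisfies $(u^\top y)^2=\Omega(n)$. Then $E_0+\operatorname{diag}(y_v/u_v)E_\lambda/(u^\top y)$ lies in $\mathcal C_2^+$, fixes $\mathbf 1$ and $y$, and has loss ratio $O(1)$.

**Open cases.** The filters in our upper bounds have high degree and may be badly conditioned. They serve to show that the lower bounds are nearly sharp. We have not determined the worst case over all resolvable instances when $S$ grows with $n$. In particular, other graphs might need rank $n^{1-o(1)}$ even for a constant-factor approximation.

## C The Construction and Its Spectrum

In this appendix and the next, $L=D-A$.

### C.1 The Graph and the Labeling

Fix an even $\ell\ge2$. Put $Z=\mathbb F_2^\ell$ and $q=2^\ell$, and let $t$ be the least power of two with $t\ge4\ell+2$.

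A *site* is a triple $(a,i,x)\in Z\times[t]\times Z$, with *region* $a$ and *level* $i$. Over each site lies a *fibre* of twelve nodes $(a,i,x;c,s)$, where $c\in[6]$ and $s=\pm1$. Thus $n=12tq^2$ and $q=\Theta(\sqrt{n/\log n})$.

The edges are as follows. In rules 1, 3 and 4, the coordinates that are not mentioned agree at the two ends.

1. *Path edges.* Join level $i$ to level $i+1$, for $1\le i<t$.
2. *Top edges.* In each fibre at level 1, join every node with $s=1$ to every node with $s=-1$.
3. *Cube edges.* For $j\in[\ell]$, at levels $1+j$ and $1+\ell+j$, join nodes that differ in the $j$-th bit of $x$.
4. *Code edges.* For each $j$ with $a_j=1$, at levels $1+2\ell+j$ and $1+3\ell+j$, join $s$ to $-s$.
5. *Port edges.* Join $(a,t,x;c,s)$ to $(x,t,a;c,-s)$. If $a\ne x$, also join it to $(x,t,a;c,s)$.
6. *Padding edges.* In a fibre at level $i\ge2$, all nodes so far have the same degree, either 2 or 3. On each half $\{s=1\}$ and $\{s=-1\}$, insert $K_6$ in the first case and $K_6$ minus a perfect matching in the second.

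The graph is simple and 7-regular. Rules 1–3 make each region connected, and rule 5 joins any two regions. For $a\ne b$, all edges between regions $a$ and $b$ run between the fibres over $(a,t,b)$ and $(b,t,a)$.

Let $\beta(x)=(-1)^{x_1x_2+x_3x_4+\dots+x_{\ell-1}x_\ell}$, and define the balanced labeling
$$y(a,i,x;c,s)=s\,(-1)^i\beta(x).$$
For $b\ne0$, the function $\beta(x)\beta(x+b)$ is, up to sign, a nontrivial character of $Z$. Hence the $q$ translates of $\beta$ are pairwise orthogonal. In particular they span $\mathbb R^Z$, so no Fourier coefficient of $\beta$ vanishes.

### C.2 The Eigenvalues That Carry the Labels

Define an isometry $\Psi$ from functions on sites to functions on nodes by
$$(\Psi f)(a,i,x;c,s)=s\,f(a,i,x)/\sqrt{12}.$$
Its range $\mathcal H$ contains $y$. Let $L_t$ be the Laplacian of the path on $t$ nodes. For $a,\chi\in Z$, put
$$J_{a,\chi}=L_t+2\operatorname{diag}(w_1,\dots,w_t),$$
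where
$$w_1=6,\qquad w_{1+j}=w_{1+\ell+j}=\chi_j,\qquad w_{1+2\ell+j}=w_{1+3\ell+j}=a_j,\qquad w_t=1.$$
Here $j\in[\ell]$, bits are read as the integers 0 and 1, and the remaining $w_i$ are zero. The sum of the $w_i$ is odd.

**Lemma C.1.** *We have $L\Psi=\Psi M$, where $M=\bigoplus_aM_a$ is block diagonal over the regions. Each $M_a$ commutes with the translations $T_b:x\mapsto x+b$. It maps $\varphi(i)(-1)^{\chi\cdot x}$ to $(J_{a,\chi}\varphi)(i)(-1)^{\chi\cdot x}$.*

*Proof.* Apply the Laplacian of each edge type to $\Psi f$.

- Path edges act as $L_t$ in the level coordinate.
- An edge joining opposite values of $s$ in one fibre multiplies $f$ by 2. This gives 12 for the top edges, 2 for a code edge, and 2 for the port edge when $a=x$.
- When $a\ne x$, the two port neighbors carry opposite values. They cancel, which again leaves multiplication by 2.
- A cube edge subtracts the value at $x$ with bit $j$ flipped. On the character $\chi$, this is multiplication by $2\chi_j$.
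- Padding edges join equal values and contribute nothing.

Adding the contributions proves the lemma. ∎

**Lemma C.2.** *The characteristic polynomials of the $q^2$ matrices $J_{a,\chi}$ are irreducible over $\mathbb Q$ and pairwise distinct. Each has a root that is at least 13.*

*Proof.* **Irreducibility.** Let $p_r(z)$ be the characteristic polynomial of the adjacency matrix of the path on $r$ nodes. Expansion at the middle node gives $p_{2r+1}=zp_r^2-2p_rp_{r-1}$. Since $p_1=z$ and $t$ is a power of two, induction gives $p_{t-1}\equiv z^{t-1}\pmod2$.

Write $L_t=\partial\partial^\top$, where $\partial$ is the signed incidence matrix. Modulo 2, the matrix $\partial^\top\partial$ is the adjacency matrix of the path on $t-1$ nodes. Therefore
$$\det(zI-J_{a,\chi})\equiv\det(zI-L_t)\equiv z\,p_{t-1}\equiv z^t\pmod 2.$$
We have $\det L_t=0$, and every principal minor of $L_t$ of order $t-1$ equals 1 by the matrix-tree theorem. Expanding in the diagonal perturbation gives
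$$\det J_{a,\chi}\equiv2\sum_iw_i\equiv2\pmod4.$$
Eisenstein's criterion at the prime 2 now applies.

**Distinctness.** The diagonal entries $d_i$ of $J_{a,\chi}$ satisfy $d_1=13$ and $d_i\in\{2,3,4\}$ for $i\ge2$. The largest eigenvalue is thus at least 13. It suffices to show that an eigenvalue $\lambda\ge13$ determines all the $d_i$, since these determine $a$ and $\chi$.

Put $r_{t+1}=0$ and $r_i=1/(\lambda-d_i-r_{i+1})$ for $i=t,\dots,2$. By induction, $0<r_i\le1/8$. For an eigenvector $\varphi$, rows $t,\dots,2$ of the eigenvalue equation give $\varphi(i)=-r_i\varphi(i-1)$. Hence $\varphi(1)\ne0$, and the first row gives $r_2=\lambda-13$.

For each $i\ge2$, the numbers $d_i$ and $r_{i+1}$ are the integer and fractional parts of $\lambda-1/r_i$. So $\lambda$ determines $d_2,d_3,\dots,d_t$ in turn. ∎

**Lemma C.3.** *Every eigenvalue $\lambda$ of $M$ is a nonzero simple eigenvalue of $L$. If it comes from $J_{a,\chi}$, with unit eigenvector $\varphi_\lambda$, then $u_\lambda=\Psi\tilde u_\lambda$, where $\tilde u_\lambda$ is supported in region $a$ and*
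$$\tilde u_\lambda(a,t,x)=\varphi_\lambda(t)\,(-1)^{\chi\cdot x}/\sqrt q\ \ne\ 0.\tag{3}$$

*Proof.* Distinct monic irreducible polynomials over $\mathbb Q$ have no repeated or common roots. By Lemmas C.1 and C.2, $M$ therefore has simple spectrum, and its eigenvalues are nonzero.

The space $\mathcal H^\perp$ is invariant under $L$. It consists of the vectors orthogonal to the sign vector $s$ on every fibre. We bound the quadratic form of $L$ on this space.

- The Laplacian of $K_{6,6}$ has eigenvalues 0, 6 and 12, and the eigenspace of 12 is spanned by $s$. A graph on six nodes has Laplacian norm at most 6. Top and padding edges lie in different fibres, so together they contribute at most 6.
- The other edges form a graph of maximum degree 3, and contribute at most 6.

All eigenvalues of $L$ on $\mathcal H^\perp$ are thus at most 12. The characteristic polynomial of this restriction is that of $L$ divided by that of $M$, so it is rational. If it shared a root with some $J_{a,\chi}$, irreducibility would force it to have a root that is at least 13. This is impossible, which proves simplicity.

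Finally, $\varphi_\lambda(t)=0$ would force $\varphi_\lambda=0$ through the three-term recurrence. ∎

## D Proofs for Low-Rank Filters

*Proof of Lemma 2.2.* Put $z=y^\top Cy/n$. Cauchy–Schwarz gives $\|(C-I)y\|^2\ge n(1-z)^2$, and the assumption gives $\|C\|_F^2\ge nz^2/\gamma$. Hence $\mathcal L(C)\ge(1-z)^2+2\tau z^2/\gamma$. The minimum over $z$ is $2\tau/(2\tau+\gamma)$. ∎

### D.1 Proof of Theorem 3.2

Write $\hat y_\lambda=u_\lambda^\top y$. Let $\tilde y_a\in\mathbb R^{[t]\times Z}$ be the part of $\Psi^\top y$ in region $a$. Then $\|\tilde y_a\|^2=n/q$, and the translates $T_b\tilde y_a$ are pairwise orthogonal.

Let $e_{t,b}$ be the basis vector at level $t$ and position $b$ of a region. For local $\varepsilon$ and $a\ne b$, the port structure gives
$$(\Psi^\top\varepsilon\Psi)_{ab}=c_{ab}\,e_{t,b}\,e_{t,a}^\top\tag{4}$$
for some scalar $c_{ab}$, where the subscript $ab$ selects a block. Let $v_{ab}$ denote the node $(a,t,b;1,1)$.

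**Part 1: full rank is optimal.** Since $y\in\mathcal H$, only eigenvalues of $M$ carry $y$. They are simple by Lemma C.3.

Let $\lambda$ and $\mu$ come from regions $a$ and $b$. The nodes $v_{ab}$ and $v_{ba}$ are equal or adjacent, and $u_\lambda(v_{ab})u_\mu(v_{ba})\ne0$ by (3). So $\varepsilon\mapsto u_\lambda^\top\varepsilon u_\mu$ is a nonzero functional on local matrices. The same is true of $\varepsilon\mapsto\mathbf 1^\top\varepsilon\mathbf 1$.

Take $\varepsilon$ outside the kernels of these finitely many functionals. For eigenvalues $\lambda,\mu$ of $M$, set
$$g(\lambda,\mu)=\frac{\hat y_\lambda\hat y_\mu}{(n+2\tau)\,u_\lambda^\top\varepsilon u_\mu},\qquad g(0,0)=\frac{n^2}{(n+2\tau)\,\mathbf 1^\top\varepsilon\mathbf 1}.$$
Let $g$ vanish on all other eigenvalue pairs. Then $g[\varepsilon]=C^*$.

**Part 2: the loss at rank $S$.** Let $C=\sum_{r\le S}h_r(L)\varepsilon_rf_r(L)$. By Lemma C.1,
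$$\tilde C:=\Psi^\top C\Psi=\sum_{r\le S}h_r(M)\,\Psi^\top\varepsilon_r\Psi\,f_r(M).$$
Put $W_a=\operatorname{span}\{h_r(M_a)e_{t,0}:r\le S\}$, which has dimension at most $S$. For $b\ne a$, equation (4) shows that the columns of $\tilde C_{ab}$ lie in the span of the vectors $h_r(M_a)e_{t,b}$. This span is $T_bW_a$, because $M_a$ commutes with translations.

Let $P_{ab}$ be the orthogonal projector onto $T_bW_a$ for $b\ne a$, and let $P_{aa}=I$. Then $\tilde C_{ab}=P_{ab}\tilde C_{ab}$ for all $a,b$. Writing $P_{W_a}$ for the projector onto $W_a$, Bessel's inequality for the orthogonal translates gives
$$\sum_{b\ne a}\|P_{ab}\tilde y_a\|^2=\sum_{b\ne a}\|P_{W_a}T_b\tilde y_a\|^2\le\frac nq\operatorname{tr}P_{W_a}\le\frac{Sn}q.$$
The term $b=a$ adds $n/q$. By Cauchy–Schwarz,
$$(y^\top Cy)^2\le\Big(\sum_{a,b}\|P_{ab}\tilde y_a\|\,\|\tilde C_{ab}\|_F\,\|\tilde y_b\|\Big)^2\le q\,(S+1)\frac{n^2}{q^2}\,\|\tilde C\|_F^2.$$
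Since $\|\tilde C\|_F\le\|C\|_F$, Lemma 2.2 applies with $\gamma=(S+1)n/q$. Using $\mathcal L(C^*)\le4\tau/n$ and $2\tau\le n/q$, we obtain
$$R(C)\ge\frac{n}{2(2\tau+\gamma)}\ge\frac q{2S+4}.$$

**Part 3: the exact rank.** Suppose $g[\varepsilon]=C^*$, with $\varepsilon$ local and $g$ of rank at most $S$. No Fourier coefficient of $\beta$ vanishes. So for each $(a,\chi)$ we can choose an eigenvalue $\lambda(a,\chi)$ of $J_{a,\chi}$ with $\hat y_{\lambda(a,\chi)}\ne0$.

Take $a\ne b$, $\lambda=\lambda(a,\chi)$ and $\mu=\lambda(b,\chi')$. Computing $u_\lambda^\top C^*u_\mu$ in two ways, with (3) and (4), gives
$$g(\lambda,\mu)\,c_{ab}\,\frac{\varphi_\lambda(t)\varphi_\mu(t)}q\,(-1)^{\chi\cdot b+\chi'\cdot a}=\frac{\hat y_\lambda\hat y_\mu}{n+2\tau}\ne0.$$
In particular, $c_{ab}\ne0$.

Split $Z$ into halves $Z_1$ and $Z_2$. Consider the matrix of values $g(\lambda,\mu)$, with rows $(a,\chi)\in Z_1\times Z$ and columns $(b,\chi')\in Z_2\times Z$. Its rank is at most $S$. After nonzero row and column scalings, its entries are $(-1)^{\chi\cdot b+\chi'\cdot a}/c_{ab}$.

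Apply the Fourier transform in $\chi$ and in $\chi'$. The entry in row $(a,x)$ and column $(b,x')$ becomes $q^2/c_{ab}$ if $x=b$ and $x'=a$, and zero otherwise. These $q^2/4$ nonzero entries occupy distinct rows and distinct columns. Hence $S\ge q^2/4$.

**Part 4: approximation at rank $n^{1/2+\delta}$.** A matching in a graph is *induced* if no other edge joins two of its matched nodes. We use Theorem 2.6 of Alon et al. (2012), in the following form.

> For each $\delta>0$ there is an integer $\omega\ge2$ such that, for all large even $j$, some graph on $\nu=\omega^j$ nodes misses only $o(\nu^2)$ edges and has its edge set partitioned into at most $\nu^{1+\delta}$ induced matchings.

Choose $\nu$ between $2q$ and $2\omega^2q$. All but $o(q)$ nodes have $o(q)$ non-neighbors. Keep $q$ such nodes and identify them with $Z$. This gives a graph $\Gamma$ on $Z$ of minimum degree $(1-o(1))q$, whose edges are partitioned into $O(q^{1+\delta})$ induced matchings.

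Summing over ordered adjacent pairs $(a,b)$ of $\Gamma$, define the local matrix
$$\varepsilon=\sum_{(a,b)}12\,c_{ab}\,e_{v_{ab}}e_{v_{ba}}^\top,\qquad c_{ab}=\frac q{n\deg_\Gamma(a)}.$$
The blocks of $\Psi^\top\varepsilon\Psi$ are given by (4) on these pairs and vanish otherwise.

For the $r$-th matching, choose $h_r$ as follows. If $a$ is matched to $b$, require $h_r(M_a)e_{t,b}=\tilde y_a$. Let $h_r$ vanish on the spectra of unmatched regions and outside the spectrum of $M$. Such an $h_r$ exists by Lemma C.3, because the eigenvalues are distinct and $e_{t,b}$ is not orthogonal to any eigenvector of $M_a$. Moreover, $h_r(L)=\Psi h_r(M)\Psi^\top$.

The matching is induced. Hence $h_r(M)\Psi^\top\varepsilon\Psi h_r(M)$ has block $c_{ab}\tilde y_a\tilde y_b^\top$ when $ab$ belongs to it, and zero blocks elsewhere.

Since $\mathbf 1^\top\varepsilon\mathbf 1>0$, the projector $E_0$ is a multiple of $E_0\varepsilon E_0$ and costs one more term. The matrix $C=E_0+\sum_rh_r(L)\varepsilon h_r(L)$ satisfies
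$$C\mathbf 1=\mathbf 1,\qquad Cy=y,\qquad\|C\|_F^2=1+\sum_a\frac1{\deg_\Gamma(a)}=2+o(1).$$
Thus $\mathcal L(C)=(4+o(1))\tau/n$ and $R(C)=1+o(1)$. The number of terms is $O(q^{1+\delta})$, which is at most $n^{1/2+\delta}$ for large $n$. ∎

### D.2 Proof of Theorem 3.3

Let $F$ be the set of eigenvalues that carry $y$. They are simple and nonzero. Let $X_\lambda$ be the support of $u_\lambda$, and write $C^*=g[\varepsilon]$ with $\varepsilon$ local. For $\lambda,\mu\in F$,
$$g(\lambda,\mu)\,u_\lambda^\top\varepsilon u_\mu=\hat y_\lambda\hat y_\mu/(n+2\tau)\ne0.$$
So $X_\lambda$ and $X_\mu$ intersect or are joined by an edge.

**A small hitting set.** Put $z=\sqrt{N\ln n}$. Give node $v$ the weight $\deg v+1$, so that the total weight is $N$.

If some $X_\lambda$ has weight at most $z$, its closed neighborhood has at most $z$ nodes and meets every $X_\mu$. Otherwise, draw $\lceil z\rceil$ nodes independently, with probability proportional to weight. Each $X_\lambda$ is missed with probability at most $e^{-z^2/N}=1/n$, and $|F|<n$. In both cases there are nodes $v_1,\dots,v_k$, with $k\le\lceil z\rceil$, that meet every $X_\lambda$.

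**One filter for all these nodes.** Let $j(\lambda)$ be the least $j$ with $u_\lambda(v_j)\ne0$. Delete the nodes whose index is not a value of $j(\cdot)$, and renumber. The vectors
$$y_j=\sum_{j(\lambda)=j}\hat y_\lambda u_\lambda$$
are then nonzero and orthogonal, and they sum to $y$. For $\eta>0$, set
$$\varepsilon_\eta=\sum_{j=1}^k\frac{\eta^{2j}}{\|y_j\|^2}\,e_{v_j}e_{v_j}^\top,\qquad h_\eta(\lambda)=\frac{\eta^{-j(\lambda)}\,\hat y_\lambda}{u_\lambda(v_{j(\lambda)})}\quad(\lambda\in F),$$
and let $h_\eta$ vanish outside $F$.

Consider $u_\lambda^\top h_\eta(L)\varepsilon_\eta h_\eta(L)u_\mu$ for $\lambda,\mu\in F$. Only indices $j\ge\max(j(\lambda),j(\mu))$ contribute, each with a factor $\eta^{2j-j(\lambda)-j(\mu)}$. As $\eta\to0$, the entry tends to $\hat y_\lambda\hat y_\mu/\|y_j\|^2$ if $j(\lambda)=j(\mu)=j$, and to zero otherwise. Therefore
$$h_\eta(L)\,\varepsilon_\eta\,h_\eta(L)\ \longrightarrow\ \Pi:=\sum_j\frac{y_jy_j^\top}{\|y_j\|^2}.$$

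A second term, proportional to $E_0\varepsilon_\eta E_0\neq0$, supplies $E_0$. So $E_0+\Pi$ is a limit of matrices in $\mathcal C_2$ with nonnegative diagonal $\varepsilon$. It is an orthogonal projector of rank $k+1$ that fixes $\mathbf 1$ and $y$, and its loss is $2\tau(k+1)/n$. Dividing by $\mathcal L(C^*)$ gives the theorem. ∎

Corollary 3.4 follows from this theorem, since $N\le(\Delta+1)n$, together with parts 1 and 2 of Theorem 3.2.

## E Proofs for Low-Degree Filters

We use two published results.

- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). Let $f$ be a convex 1-Lipschitz function of independent random variables with values in $[0,1]$. Then $\Pr(f>\mathbb Ef+u)\le e^{-u^2/2}$ for all $u>0$.
- **Sign patterns** (Warren, 1968; see Matoušek, 2002, Theorem 6.2.1). Any $k$ real polynomials of degree at most $d$ in $p\ge2$ variables take at most $(50kd)^p$ sign patterns in $\{-,0,+\}^k$.

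First fix $S$ and $K$, and put $\kappa=S(K+1)$ and $B=B_K$. Let $\theta\in\mathbb R^{2\kappa}$ list the coefficients of the polynomials $h_r,f_r$. Let $\Phi_\theta$ be the linear map $\varepsilon\mapsto\sum_rh_r(L)\varepsilon f_r(L)$ on local matrices, and let $P_\theta$ be the orthogonal projector onto its range. Define
$$F_\theta(y)=\|P_\theta(yy^\top)\|_F=\max\{y^\top Cy:\ C\in\operatorname{range}\Phi_\theta,\ \|C\|_F\le1\}.$$

**Lemma E.1.** *For fixed $\theta$, uniform $y\in\{\pm1\}^n$ and $u>0$,*
$$\Pr\big(F_\theta(y)>\sqrt{n+2N}+u\big)\le e^{-u^2/(128B)}.$$

*Proof.* Let $C_1,C_2,\dots$ be an orthonormal basis of the range. It has at most $N$ members, so
$$\mathbb E F_\theta^2=\sum_j\Big((\operatorname{tr}C_j)^2+\sum_{v<w}\big((C_j)_{vw}+(C_j)_{wv}\big)^2\Big)\le\|P_\theta I\|_F^2+2N\le n+2N.$$

We next extend $F_\theta$ to a convex function on $[-1,1]^n$. For $C$ in the range with $\|C\|_F\le1$, put $H=(C+C^\top)/2$. Let $\Lambda$ be the diagonal matrix of the $\ell_1$-norms of the rows of $H$. The function
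$$Q_C(x)=x^\top(H+\Lambda)x-\operatorname{tr}\Lambda$$
equals $y^\top Cy$ at every $y\in\{\pm1\}^n$. It is convex, because $H+\Lambda$ is diagonally dominant with nonnegative diagonal.

Entries of $H$ vanish between nodes at distance greater than $2K+1$, so each row $H_v$ has at most $B$ nonzero entries. On $[-1,1]^n$ we therefore have
$$|\partial_vQ_C|\le4\|H_v\|_1\le4\sqrt B\,\|H_v\|_2.$$
Since $\|H\|_F\le1$, the function $Q_C$ is $4\sqrt B$-Lipschitz. Thus $\max_CQ_C$ is a convex $4\sqrt B$-Lipschitz extension of $F_\theta$. Rescale to $[0,1]^n$ and apply convex concentration. ∎

**Lemma E.2.** *There is a set $\Theta$ of at most $n^{60\kappa}$ parameter vectors with the following property. For every $\theta$, some $\theta'\in\Theta$ has $|F_\theta(y)-F_{\theta'}(y)|\le1/n$ for all $y\in\{\pm1\}^n$.*

*Proof.* View $\Phi_\theta$ as an $n^2\times N$ matrix, whose entries are quadratic in $\theta$. For $\eta\ne0$, put
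$$P_{\theta,\eta}=\Phi_\theta\big(\Phi_\theta^\top\Phi_\theta+\eta^2I\big)^{-1}\Phi_\theta^\top.$$
Its entries lie in $[-1,1]$, and $P_{\theta,\eta}\to P_\theta$ as $\eta\to0$. By Cramer's rule, each entry is a ratio of polynomials in $(\theta,\eta)$ of degree at most $4N\le4n^2$, with positive denominator.

Compare each of the $n^4$ entries with each multiple of $n^{-4}$ in $[-1,1]$. The outcomes are the signs of at most $3n^8$ polynomials in $2\kappa+1\le3\kappa$ variables. The number of sign patterns is at most $(600n^{10})^{3\kappa}\le n^{60\kappa}$.

Assign to each $\theta$ a pattern that occurs along some sequence $\eta\to0$. Let $\Theta$ contain one representative of each assigned pattern. If $\theta$ and $\theta'$ are assigned the same pattern, the entries of $P_\theta$ and $P_{\theta'}$ differ by at most $n^{-4}$. Hence $\|P_\theta-P_{\theta'}\|\le n^{-2}$. The claim follows because $\|yy^\top\|_F=n$. ∎

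*Proof of Theorem 4.1.* Apply Lemma E.1 to every member of $\Theta$, with $u^2=128\cdot63\,B\kappa\ln n$. By Lemma E.2, except with probability $n^{-3\kappa}$,
$$\sup_\theta F_\theta(y)\le\sqrt{n+2N}+u+1/n.\tag{5}$$
At most $\kappa$ pairs $(S,K)$ have a given value of $\kappa$. So (5) holds for all $S$ and $K$ at once, except with probability $\sum_{\kappa\ge1}\kappa n^{-3\kappa}\le n^{-2}$.

A uniform labeling is balanced with probability at least $1/\sqrt{2n}\ge1/n$. Therefore (5) fails for at most a $1/n$ fraction of the balanced labelings.

Since $n+2N=n(2\bar d+3)$, the right side of (5) is at most $\sqrt{\gamma n}$ for a suitable absolute constant $c$. Every $C\in\mathcal C_{S,K}$ lies in the range of some $\Phi_\theta$, so $|y^\top Cy|\le\sqrt{\gamma n}\,\|C\|_F$. Lemma 2.2 completes the proof. ∎

*Proof of Corollary 4.2.* For part 1, the bound $R(C)=O(1)$ forces $\gamma=\Omega(n)$. Since $\bar d=o(n)$ and $B_K\le n$, this gives $S(K+1)\ln n=\Omega(n)$.

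For part 2, the coefficient matrix of the filter has size $(K+1)\times(K+1)$, so we may assume $S\le K+1$. Also $B_K\le\Delta^{2K+2}\le\Delta^2n^{2/3}$. Hence $\gamma=2\Delta+3+o(1)$.

For one-hop averaging, let $k_v$ count the nodes in the closed neighborhood of $v$ that share its label. Give each of them weight $1/(k_v+\tau)$ in row $v$. Substitution in (2) gives the loss
$$\frac2n\sum_v\frac\tau{k_v+\tau}.$$
Within one closed neighborhood, give each node the reciprocal of the number of nodes there that share its label. These $\Delta+1$ numbers sum to at most 2. They are exchangeable under a uniform balanced labeling, so $\mathbb E[1/k_v]\le2/(\Delta+1)$. The map $z\mapsto\tau z/(1+\tau z)$ is concave and increasing. By Jensen's inequality, the mean loss is at most $4\tau/(2\tau+\Delta+1)$. ∎
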